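# Learning from the Adjacency Matrix and the Computational Limits of Graph Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which residual graph convolution networks can be learned efficiently for node classification, with no assumption on homophily or on how the features and labels arise. Let $R$ be the sum of the squared eigenvalues of the normalized adjacency matrix. It is at most $N/d$ for a graph with $N$ nodes and minimum degree $d$. For networks with bounded messages, of any depth and width, $O(R)$ labels suffice for the convolutional part when computation is unlimited. In polynomial time the answer depends on the activation that follows the convolution. If it is a polynomial of degree $k$, a convex model on the rows of the adjacency matrix matches the best network using about $R^{\max\{1,k/2\}}$ labels. Under the sparse learning-parity-with-noise assumption this exponent is optimal for every such activation, and no power of $R$ suffices for any non-polynomial activation. Below the threshold, efficient learners can do no better than random guessing although a small one-layer network is almost perfect. Under the same assumption we show that, on every graph, learning graph convolution is equivalent to learning directly from the adjacency matrix. We also find the exact computational cost of ReLU when the number of labels is between $R$ and $R^2$.

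## 1 Introduction

Some of the best classifiers for non-homophilous graphs perform no graph convolution. LINK (Zheleva and Getoor, 2009) is a linear classifier on the rows of the adjacency matrix, and LINKX (Lim et al., 2021) combines those rows with a network on the node features. Both often match or beat much more elaborate models.

Wimalawarne and Suzuki (2022) asked how convolution and direct learning from the adjacency matrix should be used together. They removed ReLU from a residual graph network and tied its weights to obtain the graph polynomial convolution network (GPCN). They then added a LINK term and bounded the Rademacher complexity of the result by sums of powers of eigenvalues.

Two questions remain. Can an efficient learner gain anything from graph convolution that it cannot gain directly from the adjacency matrix? And what does removing ReLU achieve? Rademacher bounds do not settle these questions, because they say nothing about finding a good model.

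We answer both for arbitrary graphs and labels. A learner must match the best network in a class and may use any method to do so. Table 1 gives the number of labels it needs.

| Activation after the convolution | Unlimited time | Polynomial time |
|---|---|---|
| Linear (GPCN, or ReLU placed before the convolution) | $R$ | $R$ |
| Quadratic | $R$ | $R$ |
| Polynomial of degree $k\ge3$ | $R$ | $R^{k/2}$ |
| ReLU or any other non-polynomial | $R$ | more than every power of $R$ |

*Table 1: Worst-case number of labels for a small constant excess error, up to factors $R^{o(1)}$. The upper bounds are unconditional. The computational lower bounds use Assumption 1.*

The polynomial-time entries are attained by a model that never convolves the node features. We show that an efficient learner for graph convolution on a given graph can always be turned into one that uses only the adjacency matrix and the labels. The table also shows that removing ReLU leaves the statistical requirement unchanged, but makes efficient learning possible.

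## 2 Review

Let $G$ be a graph on $V=\{1,\dots,N\}$ with adjacency matrix $A$, node features $X$ and labels $y\in\{\pm1\}^N$. Let $\hat A=A+I$ have degrees $\hat d_v$ and degree matrix $\hat D$. The matrix $\bar A$ is either the symmetric normalization $\hat D^{-1/2}\hat A\hat D^{-1/2}$ or the mean aggregation $\hat D^{-1}\hat A$. In the second case $G$ may be directed.

Write $\operatorname{avg}_v=\frac1N\sum_v$. Both normalizations have nonnegative entries and satisfy

$$\operatorname{avg}_v(\bar A\mathbf 1)_v^2\le1. \tag{1}$$

We define $R=\|\bar A\|_F^2$. Then $1\le R\le\sum_v1/\hat d_v$, and in the symmetric case $R=\sum_j\lambda_j^2$.

### 2.1 Transductive Node Classification

The graph, features and labels are fixed and arbitrary. A learner $\mathcal A$ sees $G$, $X$ and the labels of a uniformly random set of $M\le N/2$ nodes. Its error $\operatorname{err}(\mathcal A)$ is the expected fraction of the other nodes that it misclassifies.

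We compare it with score vectors $f\in\mathbb R^N$ through the loss

$$\ell(f)=\operatorname{avg}_v\tfrac12(1-y_vf_v)_+,$$

which is the error rate of $f$ when $f\in\{\pm1\}^N$. For $\mathcal F\subset\mathbb R^N$ let

$$\mathfrak R_M(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1M\sum_{t=1}^M\xi_tf_{v_t},$$

where the $v_t$ are independent uniform nodes and the $\xi_t$ are independent uniform signs.

### 2.2 Graph Convolutional Models

An activation $\sigma:\mathbb R\to\mathbb R$ is a locally Lipschitz function, applied entrywise. Its degree is $\infty$ if it is not a polynomial. We study networks of the form

$$X_0=\mathrm{MLP}(X),\qquad X_l=X_{l-1}+\gamma\,\sigma(\bar AH_l)\quad(1\le l\le L),\qquad f=X_Lw. \tag{2}$$

The message matrix $H_l$ may be any function of the earlier layers.

- The choice $\sigma=\mathrm{ReLU}$, $H_l=X_{l-1}W_l$ is the scaled residual network.
- The choice $\sigma=\mathrm{id}$, $H_l=X_{l-1}W$ is GPCN. Untied weights give the generalized polynomial model that Wimalawarne and Suzuki left for future work.
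- The choice $\sigma=\mathrm{id}$, $H_l=\mathrm{ReLU}(X_{l-1})W_l$ places ReLU before the convolution.

We call a network **$B$-bounded** if all entries of all $H_l$ lie in $[-B,B]$ and $|\gamma|L\|w\|_1\le B$. Depth, width and weights are otherwise unrestricted.

The term $X_0w$ does not involve the graph, and learning it is an ordinary supervised problem. We assume it lies in a compact class $\mathcal F_0\subset[-B,B]^N$ that is fixed before the training set is drawn. Our algorithm may call an oracle that maximizes a linear function of the training outputs over $\mathcal F_0$. The oracle is easy to implement for a norm-bounded linear model on fixed features. All our lower bounds hold with $\mathcal F_0=\{0\}$.

### 2.3 Sparse Parities with Noise

Draw a secret $s\in\{\pm1\}^n$ uniformly. A $p$-sparse sample with noise $\eta$ is a pair $(I,\ e\prod_{i\in I}s_i)$. Here $I$ is a uniform ordered $p$-tuple of distinct elements of $[n]$, and $e$ is an independent sign equal to $-1$ with probability $\eta$.

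**Assumption 1 (sparse LPN).** For all constants $p\ge3$, $\eta\in(0,1/2)$ and $c<p/2$, every polynomial-size circuit family has advantage $o(1)$ in distinguishing $\lceil n^c\rceil$ such samples from samples whose second entries are independent uniform signs.

The assumption goes back to Feige (2002) and Alekhnovich (2003), and is supported by sum-of-squares lower bounds (Kothari et al., 2017). Bangachev et al. (2024) survey its uses.

## 3 Proposed Method

### 3.1 Replacing Messages by Free Weights

Define a class of models on the rows of the adjacency matrix:

$$\mathcal H_\sigma(B)=\Big\{\sum_jc_j\,\sigma(\bar Ag_j)\ :\ \sum_j|c_j|\le B,\ \ g_j\in[-B,B]^N\Big\}.$$

Summing the layers of (2) gives

$$f=X_0w+\sum_{l=1}^L\sum_j\gamma w_j\,\sigma\big(\bar A(H_l)_{\cdot j}\big). \tag{3}$$

Hence every $B$-bounded network lies in $\mathcal F_0+\mathcal H_\sigma(B)$. The class $\mathcal H_\sigma(B)$ forgets how the messages were computed and treats them as free weights.

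For $\sigma=\mathrm{id}$ this class is LINK on $\bar A$ with weights bounded by $B^2$. It then also contains every GCN (Kipf and Welling, 2017), of any depth, whose last layer convolves messages bounded by $B^2$.

### 3.2 Polynomial LINK

Let $\sigma(x)=\sum_{p=0}^ka_px^p$. Given an integer $n$ and a level $\kappa$, the method has three steps.

**Sampling columns.** Draw independent uniform nodes $u_1,\dots,u_n$ and set

$$Q_{vi}=\frac Nn\bar A_{vu_i},\qquad V_0=\{v:(\bar A\mathbf 1)_v\le\kappa,\ (Q\mathbf 1)_v\le\kappa\}.$$

**Relaxing products.** For $p\ge1$, identify a tuple $I=(i_1,\dots,i_p)\in[n]^p$ with the set $\{(1,i_1),\dots,(p,i_p)\}\subset[p]\times[n]$. Consider families of unit vectors $\mathbf u_J$, indexed by the sets $J\subset[p]\times[n]$ with $|J|\le p$, such that $\langle\mathbf u_J,\mathbf u_K\rangle$ depends only on $J\triangle K$. Let $\mathcal T_p$ be the set of tensors $T(I)=\langle\mathbf u_I,\mathbf u_\emptyset\rangle$ arising in this way, and let $\mathcal T_0=[-1,1]$.

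Let $\mathcal K$ consist of the vectors that vanish outside $V_0$ and on $V_0$ have the form

$$f_v=\sum_{p=0}^ka_pB^{p+1}\sum_{I\in[n]^p}T_p(I)\,Q_{vi_1}\cdots Q_{vi_p},\qquad T_p\in\mathcal T_p. \tag{4}$$

This is a convex set described by semidefinite constraints.

**Fitting.** Approximately minimize the training loss over $\operatorname{conv}(\mathcal F_0)+\mathcal K$, counting only nodes of $V_0$. At each test node, output a random sign whose mean is the fitted score clipped to $[-1,1]$.

## 4 Theoretical Analysis

Let $\mathrm{OPT}$ be the least value of $\ell$ on $\mathcal F_0+\mathcal H_\sigma(B)$. By (3), it is at most the loss of every $B$-bounded network. All proofs are in Appendix A.

We first record what is possible without a time limit.

**Theorem 1.** *If $\sigma$ is $\Lambda$-Lipschitz, minimizing the training loss over $\mathcal F_0+\mathcal H_\sigma(B)$ and predicting as above gives*

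$$\operatorname{err}\le\mathrm{OPT}+2\mathfrak R_M(\mathcal F_0)+\big(4\Lambda B^2+2B|\sigma(0)|\big)\sqrt{R/M}.$$

*For any activation and any $\varepsilon>0$, some learner achieves this bound with $\varepsilon$ as the last term once $M\ge C(\sigma,B,\varepsilon)R$.*

For $\sigma=\mathrm{id}$ this minimization simply fits LINK together with a model on the features. For other polynomials we use Section 3.2. Put

$$m_k(x)=\begin{cases}x^{k/2}\sqrt{\log(2x)},&k\ge3\text{ odd},\\ x^{\max\{1,k/2\}},&\text{otherwise}.\end{cases}$$

**Theorem 2.** *Let $\sigma$ be a polynomial of degree $k$ and let $B,\varepsilon>0$. There are $C=C(\sigma,B,\varepsilon)$ and a choice of $n$ and $\kappa$ such that, for every graph, features and labels, Polynomial LINK satisfies*

$$\operatorname{err}\le\mathrm{OPT}+2\mathfrak R_M(\mathcal F_0)+\varepsilon\qquad\text{whenever }M\ge C\,m_k(R).$$

*It runs in time polynomial in $N$ and calls the oracle for $\mathcal F_0$ at most $C$ times.*

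Treating messages as free weights looks wasteful, since a network may have far fewer parameters than $R$. The next theorem shows that an efficient learner cannot exploit this for arbitrary features, whatever the graph.

Call a network **$\delta$-small** if it has the form

$$X_0=\mathrm{ReLU}(XW_0),\qquad F=\big(X_0+\sigma(\bar AX_0W_1)\big)w,$$

with $X_0w=0$, width $O(1)$ and $O(N^\delta)$ binary input features.

**Theorem 3 (equivalence on every graph).** *Suppose Assumption 1 holds. Fix $\sigma$, constants $B,\Lambda,\delta,\varepsilon>0$ and a polynomial-time learner $\mathcal A$. There is a polynomial-time learner $\mathcal A'$, using only the graph and the training labels, with the following property for all large $N$.*

*Take any graph such that $\sigma$ is $\Lambda$-Lipschitz on $[-Br,Br]$, where $r$ is the largest row sum of $\bar A$. Take any labels, any $M$ and any $f\in\mathcal H_\sigma(B)$. Then there are random features $X$ and a random $\delta$-small $B$-bounded network $F$ on them such that*

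$$\mathbb E\,\ell(F)\le\ell(f)+\varepsilon,\qquad\big|\mathbb E\operatorname{err}(\mathcal A)-\operatorname{err}(\mathcal A')\big|\le\varepsilon.$$

The condition on the graph is empty for the identity, ReLU and every other Lipschitz activation. Suppose that on some graph $\mathcal A$ competes with small one-layer networks for all features and labels. Then, on the same graph and with the same number of labels, $\mathcal A'$ competes with all of $\mathcal H_\sigma(B)$, up to an additional $2\varepsilon$. The converse follows from (3). In particular, for efficient learners the convolutional part of GPCN is equivalent to LINK.

We now state the main result. For $0<\rho<1$ and $0<a\le1$, define

$$\Gamma_\sigma(B;\rho,a)=\inf_{\mathcal A}\ \limsup_{N\to\infty}\ \sup\ \big[\operatorname{err}(\mathcal A)-\ell(F)\big].$$

The infimum is over polynomial-time learners that receive $M=\lfloor N^a/2\rfloor$ labels. The supremum is over graphs with $R\le N^\rho$, features, labels and $B$-bounded networks $F$ with $X_0w=0$. We always have $0\le\Gamma_\sigma\le1/2$, and the value $1/2$ means that no efficient learner improves on the guarantee of random guessing.

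**Theorem 4 (threshold).** *Let $\sigma$ have degree $k\in\{1,2,\dots,\infty\}$, and fix either normalization.*

1. *If $a>\rho\max\{1,k/2\}$, then $\Gamma_\sigma(B;\rho,a)=0$ for every $B$.*
2. *If $a<\rho\max\{1,k/2\}$ and Assumption 1 holds, then $\Gamma_\sigma(B;\rho,a)=1/2$ for all large $B$.*

*More precisely, in case 2 fix such a $B$, any $\delta,\varepsilon>0$ and any polynomial-time learner $\mathcal A$. For all large $N$ there is an instance with $\operatorname{err}(\mathcal A)\ge1/2-\varepsilon$ on which a $\delta$-small $B$-bounded network has loss at most $\varepsilon$. Its graph is undirected and has all degrees $\Theta(N^{1-\rho})$.*

For example, suppose half of the nodes are labelled and the minimum degree is at least $N^\beta$, where $0<\beta<1$. Efficient learning is possible if $k<2/(1-\beta)$ and impossible if $k>2/(1-\beta)$. For $\beta<1/3$, the tractable activations are exactly those of degree at most two.

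The hard graphs are random intersection graphs, in which every node joins a few groups and members of a group are adjacent. On the hard instances, exhaustive search needs only $O(N^\delta)$ labels.

Finally, we measure the cost of ReLU for a fixed $B$. Let $E_{2j}$ be the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $2j$.

**Theorem 5 (the cost of ReLU).** *Suppose Assumption 1 holds and $\bar A$ is the mean aggregation. If $j\ge1$ is an integer and $j\rho<a<(j+1)\rho$, then*

$$\min\Big\{\frac12,\ \frac{B^2\binom{2j}{j}}{(2j+2)\,4^{j+1}}\Big\}\ \le\ \Gamma_{\mathrm{ReLU}}(B;\rho,a)\ \le\ \min\Big\{\frac12,\ \frac{B^2E_{2j}}4\Big\}.$$

*For $\rho<a<2\rho$ the two bounds agree, and*

$$\Gamma_{\mathrm{ReLU}}(B;\rho,a)=\min\{1/2,\ B^2/32\}.$$

Thus, between $R$ and $R^2$ labels and for $B\le4$, an optimal efficient method is to replace ReLU by a quadratic and run Polynomial LINK. By Theorem 1, the excess error would tend to zero with unlimited time.

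## 5 Related Methods

Transductive generalization bounds for graph networks were given by Oono and Suzuki (2020), Esser et al. (2021), Wimalawarne and Suzuki (2022) and Martirosyan et al. (2026). They control the gap between training and test error, but do not provide an efficient way to reach the best training error. Theorem 1 is a bound of this kind, and its proof is standard.

Algorithmic guarantees by Zhang et al. (2020) and Awasthi et al. (2021) rely on assumptions about the data, such as Gaussian features and labels produced by a network. Kiani et al. (2024) prove statistical query lower bounds and hardness of proper learning for graph networks. Theorems 2 and 4 give matching exponents for arbitrary labels and arbitrary polynomial-time learners. To our knowledge, this threshold, the equivalence in Theorem 3 and the exact value in Theorem 5 are new.

Several of our tools come from earlier work. Daniely et al. (2013) derived trade-offs between samples and time from random constraint satisfaction. Barak and Moitra (2016) connected such problems to the Rademacher complexity of the relaxation $\mathcal T_p$, whose quadratic case is essentially the max-norm bound of Srebro and Shraibman (2005).

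Lemma 2 below is a form of the semirandom refutation theorem of Abascal et al. (2021) and Guruswami et al. (2022). We include a short proof, which uses their decomposition and the reweighting of Hsieh et al. (2023). Applied directly to a graph, it would require about $N^{k/2}$ labels, which for $k\ge3$ exceeds the number of nodes. Sampling columns, as in FastGCN (Chen et al., 2018), replaces $N$ by $R$.

Polynomial activations were used to make ordinary networks tractable by Livni et al. (2014), and polynomial approximation of ReLU by Goel et al. (2017). Hiding information from a learner by encryption goes back to Kearns and Valiant (1994).

## 6 Conclusions and Future Research

Two quantities determine the worst-case number of labels needed to learn graph convolution efficiently: the sum of squared eigenvalues, and the degree of the activation that follows the convolution. Direct learning from the adjacency matrix attains the optimal exponent. ReLU need not be removed to make learning tractable, since moving it in front of the convolution is enough.

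The dependence on $R$ is consistent with the experiments of Wimalawarne and Suzuki (2022). Adding LINK to GPCN helped on Squirrel and Penn94, which have over thirty edges per node. It cost between 12 and 21 points of accuracy on Cornell, Texas and Wisconsin, which have fewer than two.

Two problems remain open. For $j\ge2$ the constants in Theorem 5 do not match, and they are of order $j^{-3/2}$ and $j^{-1}$. It would also be useful to characterize the individual graphs on which ReLU networks are efficiently learnable.

## 7 Societal Impacts and Limitations

Our guarantees show that labels can be inferred from links alone, so withholding node features may not protect privacy.

The computational lower bounds are conditional on Assumption 1 and concern worst-case features. Convolution can still save labels when the features are simple. We treat two classes and bounded messages, and we do not cover attention or layers that feed a node's own state into $\sigma$. The constant in Theorem 2 grows quickly with $k$, and we report no experiments.

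## Appendix A: Proof of Theoretical Results

We use the following standard facts.

- **Contraction.** If each $\varphi_t$ is $\Lambda$-Lipschitz, then $\mathbb E\sup_x\sum_t\xi_t\varphi_t(x_t)\le\Lambda\,\mathbb E\sup_x\sum_t\xi_tx_t$ over any bounded set of vectors $x$.
- **Finite classes.** Over $q$ vectors in $[-1,1]^M$, we have $\mathbb E\max_x\sum_t\xi_tx_t\le\sqrt{2M\log q}$.
- **Grothendieck's inequality.** The maximum of $\sum Y_{ij}\langle\mathbf u_i,\mathbf u'_j\rangle$ over unit vectors is at most twice its maximum over signs.
- **Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $Y_\beta$ be independent centered $q\times q$ matrices. If each $\|Y_\beta\|$, as well as $\|\sum\mathbb EY_\beta Y_\beta^\top\|$ and $\|\sum\mathbb EY_\beta^\top Y_\beta\|$, is at most $v$, then $\mathbb E\|\sum Y_\beta\|\le\sqrt{2\omega}+\omega/3$, where $\omega=v\log(2q)$.
- **Sampling without replacement** (Hoeffding, 1963; Gross and Nesme, 2010). The expectation of a convex function of a sum of sampled vectors is no larger without replacement than with replacement.

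### A.1 Two Lemmas

**Lemma 1.** *Fix $V_0\subset V$ and a bounded class $\mathcal F$. Give node $v$ the loss $\frac12(1-y_vf_v)_+\mathbf 1_{v\in V_0}$, and let $\ell_0(f)$ be its average over $V$. Suppose $\hat f\in\mathcal F$ minimizes the training average to within $\varepsilon'$. Then the randomized prediction of Section 3.2 satisfies*

$$\operatorname{err}\le\inf_{\mathcal F}\ell_0+2\mathfrak R_M(\mathcal F)+\varepsilon'+|V\setminus V_0|/N.$$

*Proof.* At $v\in V_0$, the probability of a mistake is at most the loss of $\hat f$ at $v$. The other nodes contribute at most the last term.

The training and test averages satisfy $\ell_{\rm test}-\ell_{\rm train}=\frac N{N-M}(\ell_0-\ell_{\rm train})$, and $N/(N-M)\le2$. Pass to sampling with replacement, symmetrize, and apply contraction to the $\frac12$-Lipschitz loss. This gives $\mathbb E\sup_{\mathcal F}(\ell_0-\ell_{\rm train})\le\mathfrak R_M(\mathcal F)$. Finally, $\mathbb E\,\ell_{\rm train}(\hat f)\le\inf_{\mathcal F}\ell_0+\varepsilon'$. ∎

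**Lemma 2.** *For every $p\ge1$ and $\delta>0$ there is $C$ such that, if $M\ge C\,m_p(n)$, then every list $I_1,\dots,I_M\in[n]^p$ satisfies*

$$\mathbb E\sup_{T\in\mathcal T_p}\sum_t\xi_tT(I_t)\le\delta M.$$

*Proof.* Consider a sublist in which each $I_t$ is split into disjoint sets $P_t$ and $P'_t$. Suppose the number of distinct $P_t$ plus the number of distinct $P'_t$ is at most $q$. Since $T(I_t)=\langle\mathbf u_{P_t},\mathbf u_{P'_t}\rangle$, Grothendieck's inequality and the finite class bound show that the sublist contributes at most

$$2\sqrt{2Mq\log2}\le3\sqrt{Mq}. \tag{5}$$

This proves the lemma for $p=1$, with $q=n+1$, and for even $p$, with $q=2n^{p/2}$.

Let $p\ge3$ be odd and put $\nu=n^{(p-1)/2}$. Write $I_t=\{i_t\}\cup J_t\cup K_t$, where $i_t$ is the first coordinate and $J_t,K_t$ are the two halves of the rest. Fix an integer $\tau$.

*Frequent pairs.* Remove every $t$ for which $(i_t,J_t)$ occurs more than $\tau$ times in the list. Then remove every remaining $t$ for which $(i_t,K_t)$ occurs more than $\tau$ times. Each removed sublist satisfies (5) with $q=M/\tau+\nu$.

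*The remaining terms.* Group them by $i_t$, and cut the groups into at most $2n$ blocks $\beta$ of size at most $D=\lceil M/n\rceil$. Since $T(I_t)=\langle\mathbf u_{\{i_t\}},\mathbf u_{J_t\cup K_t}\rangle$, their contribution is at most $\mathbb EZ$, where

$$Z=\sup_{\mathbf u}\sum_\beta\Big\|\sum_{t\in\beta}\xi_t\mathbf u_{J_t\cup K_t}\Big\|.$$

By Cauchy–Schwarz and the defining property of the vectors,

$$Z^2\le2n\Big(M+\sup_{\mathbf u}\sum_\beta\sum_{t\ne t'\in\beta}\xi_t\xi_{t'}\langle\mathbf u_{J_t\triangle J_{t'}},\mathbf u_{K_t\triangle K_{t'}}\rangle\Big). \tag{6}$$

Form a $\nu^2\times\nu^2$ matrix $Y_\beta$ by adding, for each $t\ne t'$ in $\beta$, the term $\xi_t\xi_{t'}$ in row $(J_t,J_{t'})$ and column $(K_t,K_{t'})$. These matrices are independent and centered.

Let the diagonal matrices $S_\beta$ and $S'_\beta$ count the terms in each row and column of $Y_\beta$. Their entries are at most $\tau^2$. Cauchy–Schwarz within each column, and within each row, gives

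$$Y_\beta Y_\beta^\top\preceq\tau^2S_\beta,\qquad Y_\beta^\top Y_\beta\preceq\tau^2S'_\beta.$$

Put $\theta=MD/\nu^2$, $S=\theta I+\sum_\beta S_\beta$ and $S'=\theta I+\sum_\beta S'_\beta$. There are at most $MD$ terms in all, so $S$ and $S'$ have trace at most $2MD$. With $\tilde Y_\beta=S^{-1/2}Y_\beta S'^{-1/2}$, the supremum in (6) is therefore at most $2MD\|\sum_\beta\tilde Y_\beta\|$. Moreover,

$$\tilde Y_\beta\tilde Y_\beta^\top\preceq\frac{\tau^2}\theta S^{-1}S_\beta,\qquad\tilde Y_\beta^\top\tilde Y_\beta\preceq\frac{\tau^2}\theta S'^{-1}S'_\beta.$$

Thus matrix Bernstein applies with $v=\tau^2/\theta$. Since $\theta\ge M^2/n^p$, we have

$$\omega\le p\tau^2n^p\log(2n)/M^2\le p\tau^2/C^2.$$

For large $C$ we have $M\ge n$ and hence $nD\le2M$. Collecting the contributions gives

$$\frac1M\mathbb E\sup_T\sum_t\xi_tT(I_t)\le6\sqrt{\frac1\tau+\frac\nu M}+\Big(\frac{2n}M+8\sqrt{2\omega}+3\omega\Big)^{1/2}.$$

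Choose $\tau$ large and then $C$ large. ∎

### A.2 Upper Bounds

*Proof of Theorem 1.* The class $\mathcal H_\sigma(B)$ is $B$ times the symmetric convex hull of the vectors $\sigma(\bar Ag)$. Subtracting $\sigma(0)$ from $\sigma$ costs at most $B|\sigma(0)|/\sqrt M$ in Rademacher complexity.

After the subtraction, $g=0$ gives the zero vector. The supremum of the absolute value is then at most the sum of the two one-sided suprema. By contraction, the remaining complexity is at most

$$\frac{2\Lambda B^2}M\,\mathbb E\Big\|\sum_t\xi_t\bar A_{v_t\cdot}\Big\|_1\le\frac{2\Lambda B^2}M\sqrt N\sqrt{\frac{MR}N}=2\Lambda B^2\sqrt{\frac RM}.$$

Lemma 1 with $V_0=V$ gives the first claim.

For a general activation, take $V_0=\{v:(\bar A\mathbf 1)_v\le\kappa\}$ and set the vectors of $\mathcal H_\sigma(B)$ to zero outside $V_0$. By (1), this discards at most a fraction $\kappa^{-2}$ of the nodes. The same calculation applies with the Lipschitz constant of $\sigma$ on $[-B\kappa,B\kappa]$. Take $\kappa^2=2/\varepsilon$. ∎

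*Proof of Theorem 2.* Put $\kappa^2=12/\varepsilon$ and let $\Lambda$ be the Lipschitz constant of $\sigma$ on $[-B\kappa,B\kappa]$. Take

$$n=\big\lceil R\max\{1,\,4\Lambda^2B^4/\varepsilon^2\}\big\rceil.$$

*Approximation.* For fixed $g\in[-B,B]^N$, let $z_i=g_{u_i}/B$. Then $B(Qz)_v$ is an average of $n$ independent unbiased estimates of $(\bar Ag)_v$, so

$$\mathbb E\operatorname{avg}_v\big(B(Qz)_v-(\bar Ag)_v\big)^2\le\operatorname{avg}_v\frac{B^2N}n\sum_u\bar A_{vu}^2=\frac{B^2R}n. \tag{7}$$

Taking $g=B\mathbf 1$ and using (1) gives $\mathbb E\operatorname{avg}_v(Q\mathbf 1)_v^2\le2$. By Markov's inequality, $\mathbb E|V\setminus V_0|/N\le3/\kappa^2=\varepsilon/4$.

Let $f_0+\sum_jc_j\sigma(\bar Ag_j)$ attain $\mathrm{OPT}$. It does not depend on the sampled columns. Define $z_j$ from $g_j$ as above, and let $f'=\sum_jc_j\sigma(BQz_j)$ on $V_0$ and $f'=0$ elsewhere. On $V_0$ all the arguments of $\sigma$ lie in $[-B\kappa,B\kappa]$. Hence (7) gives

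$$\mathbb E\,\ell_0(f_0+f')\le\mathrm{OPT}+\tfrac12\Lambda B^2\sqrt{R/n}\le\mathrm{OPT}+\varepsilon/4.$$

We check that $f'\in\mathcal K$. The convex set $\mathcal T_p$ contains every tensor product of $p$ sign vectors, as one sees by taking $\mathbf u_J$ to be the product of the signs indexed by $J$. The convex hull of these products is symmetric. By independent rounding of the $p$ factors, it contains $z^{\otimes p}$ for every $z\in[-1,1]^n$. Thus $T_p=B^{-1}\sum_jc_jz_j^{\otimes p}$ lies in $\mathcal T_p$, and substituting these tensors in (4) gives $f'$.

*Complexity.* Fix $Q$. For $v\in V_0$ put $r_v=(Q\mathbf 1)_v\le\kappa$. For $p\ge1$, the inner sum in (4) is zero if $r_v=0$. Otherwise it equals $r_v^p\,\mathbb E\,T_p(I)$, where the coordinates of $I$ are drawn independently from $Q_{v\cdot}/r_v$.

Move this expectation outside the supremum by Jensen's inequality, and remove the weights $r_v^p\mathbf 1_{v\in V_0}$ by contraction. Since $m_p(n)=O(m_k(R))$ for $1\le p\le k$, Lemma 2 gives

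$$\mathfrak R_M(\mathcal K)\le\frac{|a_0|B}{\sqrt M}+\delta\sum_{p=1}^k|a_p|B^{p+1}\kappa^p$$

for any prescribed $\delta$, once $C$ is large. We make this at most $\varepsilon/8$.

*Computation.* The class $\operatorname{conv}(\mathcal F_0)+\mathcal K$ is bounded entrywise by a constant. Approximate the loss uniformly within $\varepsilon/16$ by a convex function whose derivative is $O(1/\varepsilon)$-Lipschitz. The Frank–Wolfe method with approximate linear steps (Jaggi, 2013) then minimizes the training loss to within $\varepsilon/4$ in $O_{\sigma,B,\varepsilon}(1)$ steps. Each step makes one oracle call and solves $k$ semidefinite programs of size $n^{O(k)}$ to constant additive accuracy.

Apply Lemma 1 conditionally on $Q$ and average over $Q$. Taking a convex hull does not change Rademacher complexity, so the four error terms add up to at most $\varepsilon$. ∎

### A.3 Lower Bounds

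*Proof of Theorem 3.* We encrypt the weights of $f$ in the node features, with a key that the input layer of the network holds.

*Reducing $f$ to a constant number of bits per node.* Write $f=\sum_jc_j\sigma(\bar Ag_j)$. By adding two cancelling terms we may assume $\sum_j|c_j|=B$. Sample $h$ terms independently with probabilities $|c_j|/B$.

We have $|\sigma((\bar Ag_j)_v)|\le|\sigma(0)|+\Lambda B(\bar A\mathbf 1)_v$. A variance calculation and (1) therefore give, after renumbering, a vector

$$f'=\frac Bh\sum_{j=1}^h\pm\sigma(\bar Ag_j)\qquad\text{with}\qquad\operatorname{avg}_v|f_v-f'_v|\le\frac{B(|\sigma(0)|+\Lambda B)}{\sqrt h}.$$

Choose the constant $h$ so that this is at most $\varepsilon$. Choose an integer $b$ and $\eta\in(0,1/2)$ with $\Lambda B^2(1/b+2\eta)\le\varepsilon$. For each node $u$ and each $j$, pick signs $q_{uj1},\dots,q_{ujb}$ with

$$\Big|g_j(u)-\frac Bb\sum_lq_{ujl}\Big|\le\frac Bb.$$

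*Features.* Let $n=\lceil N^\delta\rceil$ and fix an integer $p>\max\{2,2/\delta\}$. Draw a secret $s\in\{\pm1\}^n$ and one $p$-sparse sample $(I_{ujl},\chi_{ujl})$, with noise sign $e_{ujl}$, for each triple $(u,j,l)$.

The feature vector of $u$ lists a constant $1$ and, for each $(j,l)$, the indicator vector of $I_{ujl}$ and one bit encoding the sign $q_{ujl}\chi_{ujl}$. There are $O(N^\delta)$ features.

*The network.* For each $(j,l)$, let $t\in\{0,\dots,p+1\}$ count the negative signs among $q_{ujl}\chi_{ujl}$ and the $s_i$ with $i\in I_{ujl}$. Then $t$ is a linear function of the features of $u$, with coefficients depending only on $s$, and $(-1)^t=q_{ujl}e_{ujl}$.

On $\{0,\dots,p+1\}$, the functions $\mathrm{ReLU}(t-i+1)$ for $0\le i\le p+1$ form a triangular basis. So $hb(p+2)$ ReLU units, followed by a linear map $W_1$, compute

$$\tilde g_j(u)=\frac Bb\sum_lq_{ujl}e_{ujl}\in[-B,B].$$

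Add $h$ channels on which $X_0$ is zero. Let $W_1$ write $\tilde g_1,\dots,\tilde g_h$ into these channels and zero into the others. Let $w$ equal $\pm B/h$ on these channels and zero elsewhere. This network is $\delta$-small and $B$-bounded, and its output is $F=\frac Bh\sum_j\pm\sigma(\bar A\tilde g_j)$.

Since $\mathbb E|\tilde g_j(u)-g_j(u)|\le B(1/b+2\eta)$, inequality (1) gives $\mathbb E\operatorname{avg}_v|F_v-f'_v|\le\varepsilon$. The loss is $\frac12$-Lipschitz, so $\mathbb E\,\ell(F)\le\ell(f)+\varepsilon$.

*The learner $\mathcal A'$.* It generates features of the same shape from uniform tuples and independent uniform bits, and runs $\mathcal A$ on them.

Suppose the two expected errors differ by more than $\varepsilon$ on some instance for infinitely many $N$. Build a circuit with the graph, the labels, $M$ and the signs $q$ hardwired. Given $Nhb$ samples, it forms the features, draws a training set and a test node, runs $\mathcal A$, and accepts if the prediction is wrong.

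Its acceptance probability is $\mathbb E\operatorname{err}(\mathcal A)$ on parity samples and $\operatorname{err}(\mathcal A')$ on uniform samples. Its size is polynomial in $n$, and $Nhb\le n^c$ for large $N$ and any fixed $c\in(1/\delta,p/2)$. This contradicts Assumption 1. ∎

The construction uses at most $2^{n+h}$ different networks. When the row sums are bounded, Lemma 1 and the finite class bound show that exhaustive search over them needs only $O(N^\delta)$ labels.

*Proof of Theorem 4.* Part 1 follows from Theorem 2 and (3). For part 2, take $p=1$ if $a<\rho$. Otherwise take an integer $p$ with $3\le p\le k$ and $a<\rho p/2$.

*Computing a parity with $\sigma$.* For $\zeta\in\{\pm1\}^p$ write $\pi(\zeta)=\prod_l\zeta_l$. There are real numbers $x_0,t$ such that

$$\Delta=\sum_\zeta\pi(\zeta)\,\sigma\Big(x_0+t\sum_l\zeta_l\Big)\ne0.$$

Otherwise all $p$-th central differences of $\sigma$ would vanish. Every mollification of $\sigma$ would then be a polynomial of degree below $p$, and so would $\sigma$, contrary to $p\le k$. A change of variables gives

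$$\sum_\zeta\pi(\zeta)\,\sigma\Big(x_0+t\sum_l\zeta_l\phi_l\Big)=\Delta\,\pi(\phi)\qquad\text{for all }\phi\in\{\pm1\}^p. \tag{8}$$

Let $B\ge\max\{|x_0|+p^2|t|,\ 2^p/|\Delta|\}$.

*The graph.* We may assume $\varepsilon<1$. Let $n=\lfloor N^\rho/2\rfloor$ and $\eta=(\varepsilon/5)^2$. Draw a secret $s\in\{\pm1\}^n$ and an independent $p$-sparse sample $(I_v,y_v)$ for each node $v$. The label of $v$ is $y_v$. Join distinct nodes $u$ and $v$ when $I_u(l)=I_v(l)$ for some $l$. Put $\phi_l(v)=s_{I_v(l)}$.

With probability $1-o(1)$, the mean of $s$ is at most $n^{-1/3}$ in absolute value. Condition on such an $s$ and on $I_v$. Another node $u$ agrees with $v$ in a given position with probability $1/n$, and in two positions with probability $O(n^{-2})$. Given agreement in a position other than $l$, the mean of $\phi_l(u)$ is $o(1)$. Therefore

$$\mathbb P(u\sim v)=\frac{p+o(1)}n,\qquad\mathbb E\big[\phi_l(u)\mathbf 1_{u\sim v}\big]=\frac{\phi_l(v)+o(1)}n.$$

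The nodes $u\ne v$ are independent and $N/n\ge N^{1-\rho}$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ the corresponding sums over $u$ are within $o(N/n)$ of their means for all $v$ and $l$.

On this event all degrees are $(1+o(1))pN/n$. For either normalization, every nonzero entry of $\bar A$ is then $(1+o(1))n/(pN)$. Hence $R\le N^\rho$ and, uniformly over the nodes,

$$\bar A\mathbf 1=\mathbf 1+o(1),\qquad\bar A\phi_l=\phi_l/p+o(1).$$

*A good model exists.* Put

$$g_\zeta=x_0\mathbf 1+pt\sum_l\zeta_l\phi_l,\qquad f=\Delta^{-1}\sum_\zeta\pi(\zeta)\,\sigma(\bar Ag_\zeta)\in\mathcal H_\sigma(B).$$

By (8), $f_v=\prod_l\phi_l(v)+o(1)$ uniformly. So $\ell(f)\le\eta+o(1)$ with probability $1-o(1)$.

*Learners without features fail.* Let $\mathcal A'$ be a polynomial-time learner that sees only the graph and the training labels. We claim that its error, averaged over the instance, is $1/2+o(1)$.

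If $p=1$, a random test node has an index shared by no training node with probability at least $1-M/n=1-o(1)$. Its label is then a uniform sign, independent of everything the learner sees.

If $p\ge3$, take $M+1$ challenge samples and assign them to a random training set and one random test node. Draw the other tuples uniformly, build the graph, run $\mathcal A'$, and accept if it errs at the test node. On uniform samples the acceptance probability is exactly $1/2$. Since $M+1\le n^c$ for some $c<p/2$, and $N$ is polynomial in $n$, Assumption 1 proves the claim.

*Conclusion.* Apply Theorem 3 to $\mathcal A$, with accuracy $\eta$ and with $\Lambda$ the Lipschitz constant of $\sigma$ on $[-2B,2B]$. For the resulting learner $\mathcal A'$, some instance has all the properties above and $\operatorname{err}(\mathcal A')\ge1/2-o(1)$.

On this instance, for large $N$, Theorem 3 gives $\mathbb E\,\ell(F)\le3\eta$ and $\mathbb E\operatorname{err}(\mathcal A)\ge1/2-2\eta$. By Markov's inequality, $\mathbb P(\ell(F)>\sqrt\eta)\le3\sqrt\eta$. Hence some realization has $\ell(F)\le\sqrt\eta\le\varepsilon$ and $\operatorname{err}(\mathcal A)\ge1/2-5\sqrt\eta=1/2-\varepsilon$. The constant $B$ does not depend on $\varepsilon$, so $\Gamma_\sigma=1/2$. ∎

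*Proof of Theorem 5.*

*Upper bound.* Under mean aggregation, every argument of ReLU lies in $[-B,B]$. Since $\mathrm{ReLU}(x)=(x+|x|)/2$, a polynomial of degree at most $2j$ approximates it there within $BE_{2j}/2$. Substituting this polynomial changes each output in $\mathcal H_{\rm ReLU}(B)$ by at most $B^2E_{2j}/2$, and its loss by at most $B^2E_{2j}/4$. Theorem 2 applies because $a>j\rho$. Random guessing gives the bound $1/2$.

*Lower bound.* Put $p=2j+2$, fix a small $\eta>0$, and choose $\rho'$ with $a/(j+1)<\rho'<\rho$. Let $n=\lfloor N^{\rho'}\rfloor$ and $b=\lceil N^{1-\rho}\rceil$.

For each $(l,i)\in[p]\times[n]$, create a group of $b$ hub nodes, all labelled $+1$. There are $pnb=o(N)$ hubs. Draw a secret $s\in\{\pm1\}^n$. Every other node $v$ draws a $p$-sparse sample $(I_v,y_v)$, takes the label $y_v$, and is joined to all hubs in the groups $(l,I_v(l))$.

These nodes have $\hat d_v=pb+1$. With probability $1-o(1)$, every hub has degree $(1+o(1))N/n\ge b$. Hence $R\le N/b\le N^\rho$.

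Let $g_\zeta$ equal $B\zeta_ls_i$ on the group $(l,i)$ and zero away from the hubs. At each non-hub node,

$$(\bar Ag_\zeta)_v=\frac{pb}{pb+1}\cdot\frac Bp\sum_l\zeta_ls_{I_v(l)}.$$

Use (8) with $x_0=0$ and $t=B/p$. On the grid $2t\mathbb Z$, the second central difference of ReLU equals $2t$ at the origin and vanishes elsewhere. Taking $2j$ further differences gives $|\Delta|=\frac{2B}p\binom{2j}j$. Set

$$\alpha=\min\{1,\ B|\Delta|/2^p\},\qquad f=\alpha\Delta^{-1}\sum_\zeta\pi(\zeta)\,\mathrm{ReLU}(\bar Ag_\zeta)\in\mathcal H_{\rm ReLU}(B).$$

At non-hub nodes $f_v=\alpha\prod_ls_{I_v(l)}+o(1)$, and $|f_v|\le B^2$ everywhere. So $\ell(f)\le(1-\alpha)/2+\eta+o(1)$ with probability $1-o(1)$.

We have $M+1\le n^c$ for some $c<p/2$, and a random test node is a hub with probability $o(1)$. The reduction in the proof of Theorem 4 therefore shows that every efficient learner without features has average error $1/2+o(1)$. Theorem 3 transfers this to learners with features. Letting $\eta$ and the accuracy in Theorem 3 tend to zero gives

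$$\Gamma_{\rm ReLU}\ge\frac\alpha2=\min\Big\{\frac12,\ \frac{B^2\binom{2j}j}{(2j+2)\,4^{j+1}}\Big\}.$$

For $j=1$ this equals $\min\{1/2,B^2/32\}$. The polynomial $x^2+1/8$ is within $1/8$ of $|x|$ on $[-1,1]$, so $E_2/4\le1/32$ and the two bounds agree. ∎
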